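# Counters and Finite Groups Suffice: A Krohn–Rhodes Theorem for Exact, Low-Memory Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) can implement flip-flops and counters, and linear RNNs with non-diagonal transitions can also track finite groups. We show that this list is complete for fixed-size networks with exact arithmetic, arbitrary position-wise maps, and small memory on all inputs. If such a network reaches at most $2^{m(t)}$ states within $t$ steps, where $m(t)\ge\log(t+2)$, it is simulated by a fixed cascade of finite groups and resettable counters with $O(m^3)$ bits. The transition matrices may be arbitrary. For fixed-point states, the simulation preserves precision up to a constant factor. This yields an exact characterization of the languages, regular or not, recognized at each block size. At logarithmic fixed-point precision, dense transitions are no stronger than permutations together with the gates 0 and 1, and all recognized languages lie in non-uniform $\mathrm{NC}^1$. At that precision, blocks of size three add nothing to diagonal gates, while blocks of size four do.

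## 1 Introduction

Linear RNNs update their state by an affine map chosen from the input, which permits parallel training. SSMs such as Mamba (Gu and Dao, 2023) use diagonal transition matrices. Newer architectures use diagonal-plus-low-rank matrices (Yang et al., 2024; Grazzi et al., 2025) or permutation-diagonal ones (Terzić et al., 2025). This raises the question of what richer transitions can compute that simpler ones cannot.

Formal languages make the question precise. Sarrof et al. (2024) showed that diagonal SSMs implement flip-flops and counters. Stacking these primitives gives all star-free languages, several counter languages, and bounded-depth Dyck languages. Non-diagonal transitions supply a third primitive, multiplication in an arbitrary finite group (Merrill et al., 2024; Grazzi et al., 2025).

For finite automata, the theorem of Krohn and Rhodes (1965) says that flip-flops and groups are the only primitives needed. Once a network can count, its state space is infinite and that theorem no longer applies. Recent exact characterizations accordingly concern finite groups (Shakerinava et al., 2026; Rochau, 2026). It has remained possible that a dense layer placed on top of counters computes something of an entirely new kind.

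We prove that it does not, provided that arithmetic is exact, position-wise maps are unrestricted, and the number of reachable states is small. Every such network of fixed size decomposes into resettable counters and finite groups (Theorem 2). For fixed-point states, the decomposition preserves logarithmic precision (Theorem 3). The power of a given block size is then determined by the simple groups that it can represent (Theorem 4). Section 4 discusses the implications and the scope of the assumptions.

## 2 Background

### 2.1 Linear RNNs

**Layers and Heads.** Fix a finite alphabet $\Sigma$. A *linear RNN* has $L$ layers, each with finitely many *heads*. On input $w_1w_2\dots$, a head starts in a fixed state $h_0$ and follows

$$h_t=A(x_t)\,h_{t-1}+B(x_t). \tag{1}$$

Here $x_t$ consists of $w_t$ and the time-$t$ states of all lower layers. The network has *block size* $b$ if every head's state is a real or complex vector of dimension at most $b$. A diagonal SSM has $b=1$. A matrix-valued state counts as one head per column.

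We write $H(w)$ for the joint state of all heads after the word $w$. The network *recognizes* a language if membership of $w$ is a function of $H(w)$ and the last symbol of $w$. A single network must work at all lengths.

**Position-Wise Maps.** We allow $A$, $B$ and the readout to be arbitrary functions, so that only the recurrence is constrained. This abstraction is also used by Zubić et al. (2026). It is more generous than that of Sarrof et al. (2024), who pass states through normalization and specific activations. In particular, our maps can read a counter modulo 2, which theirs cannot.

**Memory and Precision.** The recurrence (1) is evaluated exactly, as in Merrill et al. (2026). Logarithms are binary. Let $m$ and $p$ be nondecreasing integer functions that are at least $\log(t+2)$.

- A network has *memory* $m$ if $H$ takes at most $2^{m(t)}$ values on words of length at most $t$. The values may be arbitrary complex vectors.
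- A real network has *precision* $p$ if, on words of length at most $t$, every state coordinate is a multiple of $2^{-p(t)}$ of magnitude at most $2^{p(t)}$.

Precision $p$ implies memory $O(p)$. Both conditions refer to all words, and neither restricts the entries of $A$ or $B$.

### 2.2 Cascades of Counters and Groups

**Definition 1.** A *cascade* has finitely many layers, each with finitely many *channels* of two kinds:

- a *counter* follows $c_t=a_tc_{t-1}+u_t$, with $a_t\in\{0,1\}$ and $c_0,u_t\in\mathbb Z$;
- a *group channel* follows $g_t=u_tg_{t-1}$ in a fixed finite group.

The coefficients are arbitrary functions of $w_t$ and the time-$t$ states of lower layers. The cascade *uses $n(t)$ bits* if $|c_t|\le 2^{n(t)}$ for every counter and input. It *simulates* a network if $H(w)$ is a function of the cascade's joint state after $w$.

A counter with $(a_t,u_t)=(0,u)$ stores $u$, and one with $(a_t,u_t)=(1,0)$ keeps its value. Counters thus include flip-flops, and a cascade without groups is a diagonal SSM with gates 0 and 1. Simulation preserves every readout, so it applies to next-symbol prediction as well as recognition.

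A group *divides* another if it is a quotient of one of its subgroups. The *word problem* of a finite group $G$ consists of the words $g_1\dots g_t$ over $G$ with $g_t\cdots g_1=1$.

## 3 Theoretical Results

### 3.1 Low-Memory Linear RNNs Decompose into Counters and Groups

**Theorem 2.** *Every linear RNN with $L$ layers, block size $b$ and memory $m$ is simulated by a cascade with $O(Lb\log(b+1))$ layers that uses $O(m^3)$ bits. Its groups are finite subgroups of $\mathrm{GL}_b(\mathbb C)$.*

The constant in the number of layers is absolute. Other implied constants may depend on the network, but never on the input length.

The difficulty lies in the upper layers. The first layer must tolerate every product of its matrices, so small memory constrains the monoid they generate. An upper layer only sees the sequences that lower layers produce. Its matrices can generate a free group, for instance if they are applied only when $t$ is a power of two. Theorems on slowly growing groups therefore do not apply to these matrices.

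The proof (Appendices A.1–A.4) instead studies the set of states that a head can occupy, given the state of the layers below. We first reduce to invertible steps, along which this set cannot shrink. Since it stays small, time splits into a few *epochs* during which it barely grows. After a change of coordinates, the steps of an epoch nearly permute one finite set. A uniform form of the Tits alternative shows that such near-symmetries generate a group with a solvable subgroup of bounded index. One finite group and a few counters can track it.

### 3.2 Fixed-Point Precision Is Preserved

For fixed-point states, the polynomial overhead disappears.

**Theorem 3.** *Every linear RNN with $L$ layers, block size $b$ and precision $p$ is simulated by a cascade with $O(Lb^2)$ layers that uses $O(p)$ bits. Its groups are finite subgroups of $\mathrm{GL}_b(\mathbb Z)$.*

The proof is in Appendix A.5. The possible states span a lattice, and in a reduced basis their convex hull is comparable to a box whose sides only grow. While the sides are similar, only boundedly many transitions are possible. While they differ greatly, transitions are block triangular, and we recurse on the blocks. Each change of regime is recorded, and the growth of the box pays for the record.

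### 3.3 Exact Characterization at Every Block Size

We consider two regimes, and pair each with a class of cascades and a ring $R$.

| Regime | Networks | Cascades | $R$ |
|---|---|---|---|
| Polylogarithmic memory | complex, memory $(\log t)^{O(1)}$ | $(\log t)^{O(1)}$ bits | $\mathbb C$ |
| Logarithmic precision | real, precision $O(\log t)$ | $O(\log t)$ bits | $\mathbb Z$ |

Let $\mathcal P_b$ be the set of non-abelian simple groups that divide a finite subgroup of $\mathrm{GL}_b(R)$.

**Theorem 4.** *In either regime, the following are equivalent for every language $\mathcal L$ and every $b\ge1$:*

1. *$\mathcal L$ is recognized by a linear RNN with block size $b$.*
2. *$\mathcal L$ is recognized by a cascade whose groups all belong to $\mathcal P_b$.*

*The word problem of a non-abelian finite simple group $G$ satisfies these conditions if and only if $G\in\mathcal P_b$. Hence block sizes $b$ and $b'$ recognize the same languages if and only if $\mathcal P_b=\mathcal P_{b'}$.*

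The proof is in Appendix A.6. In these regimes, **finite non-abelian simple groups account for the whole gap between diagonal and dense transitions**, even on non-regular languages.

**Corollary 5.**

1. *In either regime, permutation matrices and the scalar gates 0 and 1 recognize every language that arbitrary transitions recognize.*
2. *In either regime, diagonal SSMs recognize exactly the languages of cascades of counters.*
3. *At logarithmic precision, block sizes 1, 2 and 3 recognize the same languages, and block size 4 recognizes strictly more.*

*Proof.* Every finite group acts faithfully by permutation matrices, which gives the first claim. The second holds because $\mathcal P_1$ is empty. Finite subgroups of $\mathrm{GL}_3(\mathbb Z)$ have order at most 48, while non-abelian simple groups have order at least 60. Finally, $A_5$ acts faithfully on the rank-four lattice of vectors in $\mathbb Z^5$ with sum zero. ∎

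### 3.4 Logarithmic Precision Gives Logarithmic Circuit Depth

Merrill et al. (2026) simulate rational linear RNNs with standard position-wise maps by uniform circuits of depth $O(\log T\log^*T)$ on inputs of length $T$. At logarithmic precision, the decomposition removes the factor $\log^*T$, at the price of uniformity.

**Corollary 6.** *A language recognized by a linear RNN with precision $O(\log t)$ is in non-uniform $\mathrm{NC}^1$. If the block size is at most 3, it is in non-uniform $\mathrm{TC}^0$.*

*Proof.* Take the cascade from Theorem 4. Each position-wise map reads $O(\log T)$ bits, so it is a lookup table of polynomial size. A counter's value is the sum of its increments from its last reset onward, which is computable in $\mathrm{TC}^0$. Prefix products in a fixed finite group are in $\mathrm{NC}^1$, and no groups occur for $b\le3$. The number of layers is constant. ∎

## 4 Discussion

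**Related Work.** The starting point of this paper is the use of flip-flops, counters and the Krohn–Rhodes theorem by Sarrof et al. (2024). Alsmann et al. (2026) extend those constructions to temporal logics with counting. The closest recent results determine which finite groups can be tracked, by diagonal SSMs at finite precision (Shakerinava et al., 2026) and by bounded continuous networks with given block sizes (Rochau, 2026). Those results are sharp in depth, and the word-problem statement in Theorem 4 is their analogue in our regimes. The new contribution here is a decomposition that applies to every task.

The closest classical result is due to Schützenberger (1962), who showed that integer weighted automata of polynomial growth reduce to finite automata and counting. This essentially covers a single time-homogeneous integer layer. Related theorems for groups are those of Tits (1972) and Gromov (1981). Li et al. (2014) prove a normal form of similar spirit for streaming algorithms.

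Several steps adapt known ideas. The reduction to invertible steps is a linear version of the permutation-reset decomposition (Hartmanis and Stearns, 1966). Tracking by cosets goes back to Krasner and Kaloujnine (1951). Sets of near-symmetries are standard in additive combinatorics (Tao and Vu, 2006).

**Take-Aways.** *First*, Sarrof et al. (2024) model bounded-depth Dyck languages with a counter that feeds flip-flops. Up to finite groups, every exact low-memory solution has this form. *Second*, Merrill et al. (2026) show that diagonal-plus-low-rank transitions exceed permutation-diagonal ones at polynomial precision, unless $\mathrm{PNC}^1=\mathrm{NC}^1$. By Corollary 5, no such gap exists in our regimes. *Third*, to prove a lower bound for all linear RNNs in these regimes, it suffices to handle counters and finite groups.

**Limitations.** Exact arithmetic with small memory excludes the usual decaying averages, which take exponentially many values. We do not treat rounding or overflow, which can change expressive power (Nowak et al., 2026; Petty et al., 2026). The bounds must hold on all inputs, including invalid ones. The position-wise maps we construct are lookup tables, and we do not claim that fixed-size MLPs compute them. The cascade may also be much wider and deeper than the network, so dense transitions can still be more succinct or easier to learn.

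## 5 Conclusion

We have extended the Krohn–Rhodes decomposition to fixed-size linear RNNs with exact arithmetic, arbitrary position-wise maps and small memory. Their primitives are resettable counters and finite simple groups, and the block size determines which groups are available. Whether a similar theorem holds for approximate computation with decaying states remains open.

## A Formal Definitions and Proofs

### A.1 Signals and Storage

A *signal* is a function $y$ on $\Sigma^*$, and $y_t$ denotes its value on $w_1\dots w_t$. We build the cascade layer by layer, starting with a layer that holds $t$ and $w_t$. A signal is *known* if it is a function of the joint state of the layers built so far. Any function of known signals is known and can supply the coefficients of the next layer.

A signal is *small* if it takes $2^{O(m(t))}$ values on words of length at most $t$. Numbering its values in order of first appearance, shorter words first, gives them codes of $O(m(t))$ bits.

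**Lemma 7.** *Let some times, including 0, be marked by a known signal.*

1. *If $y$ is known and small, one layer with $O(m)$ bits makes known both $y_{t-1}$ and the value of $y$ at the last marked time.*
2. *Suppose that known nonempty bit strings, called records, are emitted at known times. Two layers make known the list of records emitted after the last marked time. The number of bits is linear in the total length of that list.*

*Proof.* For the first part, a counter stores the code of $y_t$ at marked times and keeps it otherwise. Two further counters store it at even and at odd times, respectively. One of these holds $y_{t-1}$.

For the second part, encode records in a self-delimiting way. One counter sums their lengths. A counter in the next layer adds each record, read as an integer and shifted by the total length of the earlier ones. Both are reset at marked times. ∎

A *control* is a known small signal $q$ such that $q_t$ determines $t$, and $q_t$ is a function of the *edge* $e_t=(q_{t-1},w_t)$. By Lemma 7, we may assume that $e_t$ is known.

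### A.2 Reduction to Invertible Steps

Suppose that the states of the first $\ell-1$ layers of the network are known. We make the state $h$ of one head in layer $\ell$ known, treating all heads of that layer in parallel.

The time and the lower states form a control $q$, and the affine map applied to $h$ at time $t$ depends only on $e_t$. For any control with this property and each of its values $q$, define

$$S(q)=\{h(w): w\text{ has control value }q\},\qquad V(q)=\text{the affine hull of }S(q).$$

Every word can be extended by every symbol. Hence an edge from $q$ to $q'$ maps $S(q)$ into $S(q')$, and so maps $V(q)$ into $V(q')$.

The *rank* of the control is $\max_q\dim V(q)$, which is at most $b$. At rank 0, the state $h$ is a function of the control and is therefore known.

Let the rank be $r\ge1$. An edge from $q$ to $q'$ is *regular* if the image of $V(q)$ has dimension $r$. It is then a bijection from $V(q)$ to $V(q')$. All other edges, and time 0, are *restarts*.

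Identify each $r$-dimensional $V(q)$ with $\mathbb C^r$. A regular edge $e$ becomes an element $a(e)$ of the affine group $\mathrm{Aff}_r\subset\mathrm{GL}_{r+1}(\mathbb C)$. Define

$$M_t=\begin{cases}I&\text{at a restart,}\\ a(e_t)M_{t-1}&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 8.** *The signal $M$ is small. If it is known, one further layer yields a control of rank at most $r-1$.*

*Proof.* Let $s\le t$ be the last restart, and suppose $s<t$. Fix $r+1$ affinely independent points of $S(q_s)$, depending only on $q_s$. Then $M_t$ is determined by $q_s$, $q_t$ and the images of these points, which lie in $S(q_t)$. This leaves $2^{O(m(t))}$ possibilities.

Put $q'_t=(q_t,e_s,M_t)$, where $e_0$ is a dummy symbol. By Lemma 7 and (2), this is a control, and its edges determine those of $q$. The state $h_s$ lies in an affine subspace of dimension less than $r$ that is determined by $e_s$. For $s=0$, this subspace is $\{h_0\}$. The state $h_t$ lies in the image of that subspace under the steps after $s$, and $q'_t$ determines this image. ∎

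Theorems 2 and 3 thus reduce to making a product of the form (2) known, at most $b$ times in succession for each layer of the network.

### A.3 Epochs and Near-Symmetries

Consider any control and any product (2), with the elements $a(e)$ in some group. Let $F(q)$ be the finite set of values that $M$ takes on words with control value $q$. An edge $e$ from $q$ to $q'$ that is not a restart satisfies

$$a(e)F(q)\subseteq F(q'). \tag{3}$$

In particular, $|F(q_t)|$ is nondecreasing between restarts.

We will designate certain times as *cuts*, always including the restarts. An *epoch* runs from a cut until just before the next one. With $s\le t$ the last cut, put $D_t=a(e_t)\cdots a(e_{s+1})$, so that $D_s=I$.

It suffices to make $D$ known, provided that it is small. At each cut $t$ that is not a restart, we emit a record of $a(e_t)D_{t-1}$. Then $M_t$ is $D_t$ times the product of the records since the last restart, and Lemma 7 supplies these. We call this step *gluing*.

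**Lemma 9.** *Suppose that the cuts are known. Suppose also that $|F(q_t)|\le(1+\varepsilon)|F|$ throughout each epoch, where $F=F(q_s)$ and $\varepsilon$ depends only on $q_s$. Let*

$$X=\{g:|gF\setminus F|\le\varepsilon|F|\}.$$

*After $O(1)$ layers, there are known signals $f,u$ and a signal $\gamma$ such that, within each epoch,*

$$D_t=f_t\gamma_t,\qquad \gamma_t\in X,\qquad \gamma_s=I,\qquad \gamma_t=u_t\gamma_{t-1}\quad(t>s).$$

*Proof.* Store $q_s$. For each pair $(q_s,q_t)$ that occurs, fix one value of $D_t$ that occurs with it, and call it $f_t$. Controls determine the time, so $f_s=I$.

By (3), both $D_tF$ and $f_tF$ are subsets of $F(q_t)$ of size $|F|$. Hence $|D_tF\setminus f_tF|\le\varepsilon|F|$, which says that $\gamma_t=f_t^{-1}D_t$ lies in $X$. The multiplier $u_t=f_t^{-1}a(e_t)f_{t-1}$ is a function of $q_s$ and $e_t$. ∎

Such a recurrence can be solved one quotient at a time.

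**Lemma 10.** *Let $\gamma_t=u_t\gamma_{t-1}$ in a group $\Gamma$, with $\gamma_s=I$ and $u_t$ known. Fix coset representatives for a normal subgroup $\Gamma'$, with $I$ representing $\Gamma'$. Suppose that the representative $c_t$ of $\gamma_t\Gamma'$ is known. Then $\gamma'_t=c_t^{-1}\gamma_t$ is a function of $\gamma_t$ and satisfies a recurrence of the same kind in $\Gamma'$.*

*Proof.* We have $\gamma'_s=I$, and the new multiplier is $c_t^{-1}u_tc_{t-1}\in\Gamma'$. It is known because $c_{t-1}$ is the representative of $u_t^{-1}c_t\Gamma'$. ∎

### A.4 Proof of Theorem 2

A group is *virtually solvable* if it has a solvable subgroup of finite index. We use two facts about linear groups.

**Fact 11** (Breuillard, 2008, Theorem 1.1, building on Breuillard, 2011). *For every $d$ there is an $N$ with the following property. Let $X\subset\mathrm{GL}_d(\mathbb C)$ be finite, contain $I$, and be closed under inverses. Then either $X$ generates a virtually solvable group, or the set $X^N$ of $N$-fold products contains two free generators of a free group.*

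**Fact 12.** *Every virtually solvable $\Gamma\le\mathrm{Aff}_r$ has a solvable normal subgroup $\Delta$ of derived length at most $2+\lceil\log(r+1)\rceil$ with the following properties. The order of $\Gamma/\Delta$ is bounded in terms of $r$, and $\Gamma/\Delta$ is a quotient of a finite subgroup of $\mathrm{GL}_r(\mathbb C)$.*

Fact 12 combines three classical theorems. Let $\mathbf G$ be the Zariski closure of $\Gamma$. Its identity component $\mathbf G^\circ$ is solvable, so it is triangularizable by the Lie–Kolchin theorem and has derived length at most $1+\lceil\log(r+1)\rceil$. Some finite subgroup $E\le\mathbf G$ meets every component (Borel and Serre, 1964, Lemma 5.11). By Jordan's theorem, $E$ has an abelian normal subgroup $E_0$ of index bounded in terms of $r$. Take $\Delta=\Gamma\cap E_0\mathbf G^\circ$. Since $\Gamma$ meets every component, $\Gamma/\Delta$ is a quotient of $E/E_0$. Finally, $E$ fixes the barycenter of any of its orbits, so it embeds in $\mathrm{GL}_r(\mathbb C)$.

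We now make the product $M$ of Appendix A.2 known.

**Choosing the cuts.** Take $N$ from Fact 11 with $d=r+1$, and let

$$\lambda(q)=1+\log|F(q)|,\qquad \kappa(q)=\lfloor 2N\lambda(q)^2\rfloor .$$

The cuts are the restarts, the powers of two, and the times at which $\kappa$ changes. Since $M$ is small, $\lambda=O(m)$. Since $\kappa$ is nondecreasing between restarts, there have been $O(m(t)^2)$ cuts since the last restart.

Fix an epoch starting at $s$, and write $F=F(q_s)$ and $\lambda=\lambda(q_s)$. Within the epoch, $2N(\lambda(q_t)^2-\lambda^2)<1$, so

$$\lambda(q_t)-\lambda<\varepsilon:=\frac1{4N\lambda}.$$

As $2^\varepsilon\le1+\varepsilon$, Lemma 9 applies with this $\varepsilon$.

**The near-symmetries generate a virtually solvable group.** The set $X$ contains $I$ and is closed under inverses. Moreover, $|gg'F\setminus F|\le|gF\setminus F|+|g'F\setminus F|$. For $k\le2N\lambda$, every $g\in X^k$ therefore satisfies $|gF\cap F|\ge|F|/2$. Counting pairs of elements of $F$ gives $\sum_g|gF\cap F|=|F|^2$. It follows that

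$$|X^k|\le2|F|=2^\lambda\qquad(k\le2N\lambda). \tag{4}$$

In particular, $X$ is finite. Let $j=\lfloor\lambda\rfloor+1\le2\lambda$. If $X^N$ contained two free generators, then $|X^{Nj}|\ge2^j>2^\lambda$, contradicting (4). By Fact 11, the group $\Gamma$ generated by $X$ is virtually solvable.

We apply Lemma 10 along the series $\Gamma\trianglerighteq\Delta\trianglerighteq[\Delta,\Delta]\trianglerighteq\dots\trianglerighteq\{I\}$ given by Fact 12. All choices depend only on the known value $q_s$. At each stage, the element being tracked ranges over a known set of at most $|X|\le2^\lambda$ values. It remains to compute its image in each quotient.

**The finite quotient.** Only finitely many isomorphism types of $\Gamma/\Delta$ occur. For each type, provide one channel whose group is a finite subgroup of $\mathrm{GL}_r(\mathbb C)$ mapping onto it. During an epoch of that type, feed the channel a preimage of $u_t\Delta$ at each time $t>s$. Feed it the identity at all other times, and store its state at cuts. Then $g_tg_s^{-1}$ maps to $\gamma_t\Delta$.

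**The abelian quotients.** Let $Y$ be one of these quotients. Choose a homomorphism $\chi:Y\to\mathbb R/\mathbb Z$ from the Haar measure on the dual group. For $y\ne0$, the value $\chi(y)$ is uniform on a nontrivial closed subgroup of $\mathbb R/\mathbb Z$. It therefore has distance at least $1/4$ from 0 with probability at least $1/3$. By a union bound, some list of $O(\lambda)$ characters separates every pair of the at most $2^\lambda$ candidate values by $1/4$.

Let $K=16(s+1)$, and represent characters by values in $[0,1)$. For each listed $\chi$, sum $\lfloor K\chi(u)\rfloor$ over the multipliers $u$ of the epoch. Powers of two are cuts, so there are at most $s$ terms. The sum divided by $K$ thus equals the character of the tracked element modulo 1, up to an error below $1/16$. Together these sums identify the element.

Each sum is less than $K^2$. We pack the sums as digits in base $K^2$ into one counter, which is reset at cuts and uses $O(\lambda\log K)=O(m^2)$ bits.

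**Conclusion.** After $O(\log(r+1))$ layers, $\gamma$ is known, and hence so is $D$. Both $D_t$ and the gluing records have the form $M_tM_{t'}^{-1}$ with $t'\le t$, so they have codes of $O(m)$ bits. Gluing stores $O(m^2)$ records and therefore uses $O(m^3)$ bits.

The control produced by Lemma 8 does not contain these records and is again small. The overhead therefore does not compound over the at most $Lb$ rounds. ∎

### A.5 Proof of Theorem 3

Here we work over $\mathbb R$ and take $m=O(p)$. We must make the product $M$ of Appendix A.2 known with $O(p)$ bits. We may use any bases determined by the control, since its value at the last restart can be stored.

**Reduced bases.** Suppose $\dim V(q)=r$, and put $k=r+1$. The vectors $(h,1)$ with $h\in S(q)$ span a $k$-dimensional space. They generate a lattice $\Lambda(q)$ in it, because their coordinates are multiples of $2^{-p}$. Give this space the norm whose unit ball $\mathcal B(q)$ is the convex hull of these vectors and their negatives.

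Let $\mu_i(q)$ be the least radius of a ball around 0 containing $i$ independent lattice vectors. Then $2^{-2p}\le\mu_1\le\dots\le\mu_k\le1$. Put $x_i=\lfloor-\log\mu_i\rfloor$, and put $x_i=0$ when $\dim V(q)<r$. A regular edge induces a linear bijection that maps $\Lambda(q)$ into $\Lambda(q')$ and $\mathcal B(q)$ into $\mathcal B(q')$. Hence no $x_i$ decreases along it.

We use two results from the geometry of numbers (Cassels, 1959, Chapters V and VIII). By a lemma of Mahler, $\Lambda$ has a basis with $\|v_i\|\le i\mu_i$. By Minkowski's second theorem, $\mu_1\cdots\mu_k\operatorname{vol}\mathcal B\le2^k\det\Lambda$.

Let $y=\sum_in_iv_i$ have norm 1. The convex hull of $\pm y$ and the vectors $\pm v_j/\|v_j\|$ for $j\ne i$ lies in $\mathcal B$, and has volume

$$\frac{2^k\,|n_i|\det\Lambda}{k!\,\prod_{j\ne i}\|v_j\|}.$$

Comparing volumes gives $|n_i|=O(1/\mu_i)$.

In these bases, regular edges are nonsingular integer matrices. They do not increase norms, so there is a constant $c\ge0$ such that, whenever the times $s+1,\dots,t$ contain no restart,

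$$\big|\big(a(e_t)\cdots a(e_{s+1})\big)_{ij}\big|\le2^{\,c+x_i(q_t)-x_j(q_s)}. \tag{5}$$

**Lemma 13.** *Consider a product (2) of nonsingular integer $k\times k$ matrices. Suppose that the control determines integers $x_1\ge\dots\ge x_k\ge0$ of size $O(p)$, which are nondecreasing between restarts and satisfy (5). Then $M$ can be made known with $O(k)$ layers, $O(p)$ bits, and finite subgroups of $\mathrm{GL}_k(\mathbb Q)$.*

*Proof.* We induct on $k$. Write $\Phi=\sum_ix_i$ and $\sigma=x_1-x_k+1$. After a cut $s$, the next cut is the first time $t$ that is a restart or satisfies

$$\Phi_t-\Phi_s\ge\sigma_s/(2k).$$

To make the cuts known, record in unary every nonzero increment of the vector $x$ since the last restart. This takes $O(p)$ bits. The records and the current $x$ give the list of values that $x$ has taken, and the cut rule can be evaluated on this list. Now store $q_s$ and replace the control by $(q_t,q_s)$. Its edges determine the cuts.

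Within an epoch, each $x_i$ rises by less than $\sigma_s/(2k)$. By (5), the entries of $D_t$ have magnitude at most $2^{c+2\sigma_s}$, so $D$ is small. We handle two types of epoch with separate channels. For the channels of one type, all cuts and all times in other epochs count as restarts.

*Type 1: $\sigma_s\le2kc+2$.* This is the only type when $k=1$. Here $D_t$ ranges over a fixed finite set. Apply Appendix A.3 to the product $D$ itself, cutting whenever $|F(q_t)|$ changes. Lemma 9 holds with $\varepsilon=0$, so $X=\{g:gF=F\}$. This is a subgroup of $\mathrm{GL}_k(\mathbb Q)$ of order at most $|F|=O(1)$. One channel for each isomorphism type tracks it, as in Appendix A.4. Gluing needs $O(1)$ records of $O(1)$ bits.

*Type 2: $\sigma_s>2kc+2$.* Choose the least $j<k$ with $x_j(q_s)-x_{j+1}(q_s)\ge(\sigma_s-1)/k$. Consider a step of the epoch and an entry of its matrix with row index greater than $j$ and column index at most $j$. The exponent in (5) is less than

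$$c+\frac{\sigma_s}{2k}-\frac{\sigma_s-1}{k}<0.$$

The entry is an integer, so it vanishes. Thus

$$a(e_t)=\begin{pmatrix}u_t&y_t\\0&v_t\end{pmatrix},\qquad D_t=\begin{pmatrix}U_t&Y_t\\0&W_t\end{pmatrix}.$$

The diagonal blocks satisfy the hypotheses of the lemma with $(x_1,\dots,x_j)$ and $(x_{j+1},\dots,x_k)$, respectively. By induction, applied in parallel for each possible $j$, we can make $U_t$ and $W_t$ known. Then $W_{t-1}=v_t^{-1}W_t$ is also known, and

$$U_t^{-1}Y_t=U_{t-1}^{-1}Y_{t-1}+U_t^{-1}y_tW_{t-1}. \tag{6}$$

Let $P$ be the least prime exceeding $k!\,2^{k(c+2\sigma_s)+1}$. It has $O(p)$ bits and does not divide $\det U_t$, so (6) holds modulo $P$. For each matrix entry, a counter sums the residues of the last term of (6), using $O(p+\log t)=O(p)$ bits. This determines $Y_t$ modulo $P$. Its entries have magnitude below $P/2$, so $Y_t$ is known.

*Gluing.* Now $D$ is known in all epochs. Consider consecutive cuts $s<t$, where $t$ is not a restart. By (5), the record at $t$ has entries of magnitude at most $2^{c+\sigma_s+\Phi_t-\Phi_s}$. The cut rule gives $1\le\sigma_s\le2k(\Phi_t-\Phi_s)$. Written in binary, the record therefore takes $O(\Phi_t-\Phi_s)$ bits. These lengths telescope to $O(p)$ between restarts.

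Each level of the induction adds $O(1)$ layers. ∎

It remains to bound the dimension of the groups. Those from recursive calls have dimension at most $r$. At the top level, the control includes its value at the start of the epoch. All members of a set $F$ in Type 1 are therefore affine maps between the same two spaces. So $X\subseteq FF^{-1}$ is a finite group of rational affine self-maps of an $r$-dimensional space. It fixes a barycenter and embeds in $\mathrm{GL}_r(\mathbb Q)$.

Every finite subgroup of $\mathrm{GL}_r(\mathbb Q)$ preserves a lattice, and hence embeds in $\mathrm{GL}_b(\mathbb Z)$. Together with Lemma 8, this proves Theorem 3. ∎

### A.6 Proof of Theorem 4

We first show that simple groups cannot be assembled from other primitives.

**Lemma 14.** *If a cascade with $t^{o(1)}$ bits recognizes the word problem of a non-abelian finite simple group $G$, then $G$ divides one of its groups.*

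*Proof.* Suppose that $G$ divides none of them.

*A mixing bound.* Let $\mathcal U$ be either the unit circle or the image of one of the cascade's groups under an irreducible unitary representation. Let $\rho$ be a nontrivial irreducible unitary representation of $G$. We claim that there is a $\theta<1$ with

$$\big\|\mathbb E_{g\in G}\,f(g)\otimes\rho(g)\big\|\le\theta\qquad\text{for all such }\mathcal U,\rho\text{ and all maps }f:G\to\mathcal U. \tag{7}$$

By compactness, it suffices to exclude norm 1. In that case some unit vector $v$ has the same image under all the unitaries $f(g)\otimes\rho(g)$. Then $v$ is fixed by the subgroup $E\le\mathcal U\times G$ generated by the pairs $(f(1)^{-1}f(g),g)$.

As $E$ projects onto $G$, its intersection with $\{1\}\times G$ is normal in $G$. If the intersection is trivial, then $E$ embeds in $\mathcal U$, so $G$ divides $\mathcal U$. This is excluded. Otherwise the intersection is all of $G$, and $v$ is fixed by every $I\otimes\rho(g)$. This is impossible for nontrivial irreducible $\rho$, which proves (7).

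*Hiding the product.* Order the channels $1,\dots,J$ from the lowest layer upward. Fix a large $T$, and let $n=T^{o(1)}$ be a positive integer bounding the number of bits up to time $T$.

A *slot* is a family $(v_g)_{g\in G}$ of words of equal length, where $v_g$ has product $g$. A sequence of slots is *$j$-hidden* if the states of channels $1,\dots,j$ at the end of each slot do not depend on which words are chosen.

Let $k=Cn$ for a large constant $C$. We start with $k^J<T$ slots of single letters, which are 0-hidden. We turn a $j$-hidden sequence into a $(j+1)$-hidden one by merging each batch of $k$ consecutive slots into one slot.

In a $j$-hidden sequence, the word $v_g$ of slot $i$ acts on channel $j+1$ by a map that depends only on $i$ and $g$. It suffices to find, in each batch, choices that realize every product in $G$ and all act on this channel by the same map.

Suppose first that the channel is a counter, and that some word in a slot other than the first resets it. Fix that word, vary the first slot, and fix all other slots arbitrarily. These choices have the required properties.

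Otherwise fix the first slot. The other $k-1$ slots act by elements of a group, which is either $\mathbb Z$ or the channel's finite group. Choose their words independently and uniformly. The total action takes $2^{O(n)}$ values, so some value $y$ has probability $2^{-O(n)}$.

Apply Fourier inversion on the direct product of this group with $G$. By independence and (7), every Fourier coefficient involving a nontrivial $\rho$ has norm at most $\theta^{k-1}$. Hence, for every $g\in G$,

$$\Pr[\text{action}=y,\ \text{product}=g]=\frac{\Pr[\text{action}=y]}{|G|}+O(\theta^{k-1}).$$

For large $C$ this is positive for every $g$, as required.

After $J$ rounds, one $J$-hidden slot remains. It contains a word with product 1 and a word with a different product that lead to the same joint state. Appending the identity letter to both contradicts recognition. ∎

*Proof of Theorem 4.* Assume condition 1. Theorem 2 or Theorem 3 gives a cascade in the appropriate regime whose groups are finite subgroups of $\mathrm{GL}_b(R)$. Apply Lemma 10 along a composition series of each group. A cyclic factor is tracked by a counter with $O(\log t)$ bits, read modulo the order of the factor. Every other factor belongs to $\mathcal P_b$. This gives condition 2.

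Assume condition 2. A counter is a head of dimension 1. A group in $\mathcal P_b$ is a quotient of a finite subgroup of $\mathrm{GL}_b(R)$. We track it by multiplying preimages, with one head for each column of the product. The resulting network obeys the bounds of the regime, which gives condition 1.

If $G\in\mathcal P_b$, a single channel recognizes its word problem. Conversely, if that word problem satisfies condition 2, Lemma 14 shows that $G$ divides a member of $\mathcal P_b$. Division is transitive, so $G\in\mathcal P_b$. The statement comparing block sizes follows. ∎
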